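\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage{theorem}

\theorembodyfont{\upshape}
\theoremheaderfont{\bfseries}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BP}{\mathit{BP}}
\newcommand{\dd}{\,\textrm{d}}

\begin{document}
\title{How Many First-Come-First-Served Priority Levels\\ Do Heavy-Tailed Service Times Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $M/G/1$ queue with $K$ priority levels. Service times are known on arrival, preemption is allowed, and each level is served in order of arrival. A customer keeps his level, but this level may depend on the state that he finds. For every service time distribution, every load below one and every $p>0$ we give an explicit necessary and sufficient condition under which the $p$th moment of the sojourn time can be made finite. For service time tails $x^{-\alpha+o(1)}$, a finite mean can be achieved if $\alpha>1/\cos^2(\pi/(2K+2))$. It cannot be achieved for $\alpha$ below this threshold, even if the future is known. Levels based on the service time alone require a finite second moment, whatever the value of $K$. For tails of exact order $x^{-\alpha}$, with $\alpha$ between the threshold and $2$, we also find the heavy-traffic exponent of the optimal mean. The moment condition carries over to polling systems with interruptible visits and switch-over times with a finite $(p+1)$st moment, and to parallel first-come-first-served servers at non-integer load.
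\end{abstract}

\section{Introduction}\label{intro}

A priority queue with $K$ levels consists of $K$ waiting lines that share one server. Each customer joins one line when he arrives, and each line is served First-Come-First-Served (FCFS). We ask how large $K$ has to be when service times are heavy-tailed and the line may be chosen in the best possible way.

The question comes from the work of Boon, Adan and Boxma \cite{bab}, who derive the waiting time distributions in a polling system with several priority levels in each queue. They use these results to measure the value of additional levels. In their example, service times are exponential and are divided into levels by fixed thresholds, and three or four levels give almost the full gain of shortest-job-first. The number of levels is a real constraint in one of their motivating applications, since network switches typically offer at most eight \cite{scully}. Service times in such applications are often heavy-tailed, however. If their variance is infinite, then fixed thresholds give an infinite mean sojourn time for \emph{every} $K$, even with preemption, because one of the lines is an FCFS queue with infinite-variance input.

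The picture changes when the level may depend on the work in the system. Take two levels, and give preemptive priority to a customer exactly when his service time is at most the square root of the workload that he finds. We shall see that this rule gives a finite mean sojourn time, at every load below one, as soon as the service time $B$ satisfies $E[B^{4/3}]<\infty$. No use of two levels can lower the exponent $4/3$.

Our main result, Theorem \ref{main}, settles the problem for the $M/G/1$ queue with any number of levels, any service time distribution and any moment $p>0$. Define
\begin{equation}\label{fintro}
f_1(x)=x^{p+1},\qquad f_{k+1}(x)=x\,E\big[\min\{x^p,f_k(B)\}\big].
\end{equation}
With $K$ levels and preemption, the $p$th moment of the sojourn time can be made finite if and only if $E[B^p]+E[f_K(B)]<\infty$. Sufficiency is shown by an explicit priority rule. Necessity holds for every way of choosing the lines and of sharing the server between them, even with knowledge of the future. For $p\le1$ the same expression gives the optimal moment up to factors that depend only on $K$, $p$ and the load. If $P(B>x)=x^{-\alpha+o(1)}$, the critical index for the mean is
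\[
\alpha_K=\frac{1}{\cos^2\big(\pi/(2K+2)\big)}.
\]
So the number of levels needed grows like $\pi/(2\sqrt{\alpha-1})$ as $\alpha\downarrow1$. For tails of exact order $x^{-\alpha}$ with $\alpha_K<\alpha<2$, Theorem \ref{ht} gives the exponent at which the optimal mean grows as the load tends to one.

Earlier work on a small number of levels mostly concerns fixed thresholds. Size-based scheduling in polling systems is studied in \cite{wwb,bab}. Scully and Harchol-Balter \cite{scully} investigate numerically how many levels are needed to approach Shortest-Remaining-Processing-Time (SRPT). Chen and Dong \cite{chendong} and Liu, Lykouris, Shen and Wierman \cite{llsw} compare two levels with SRPT in heavy traffic, under assumptions that imply a finite variance. Thresholds that adapt to the traffic have been used as a heuristic in packet schedulers \cite{sppifo}.

The closest moment conditions that we know of concern multi-server queues. By the work of Scheller-Wolf and Vesilo \cite{swv} and Foss and Korshunov \cite{fk}, the critical index for the mean in an FCFS queue with $n$ servers and non-integer offered load $\rho$ is $1+1/K$, where $K=n-\lfloor\rho\rfloor$. This effect is compared with size-based dispatching in \cite{hsy}, and is exploited on a single server, through limited processor sharing, in \cite{nwz}. Our threshold is $1+O(K^{-2})$, and Theorem \ref{parallel} shows that it is also the optimal threshold for dispatching to such servers.

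The paper is organised in the following way. Section \ref{model} describes the model and collects some standard tools. Section \ref{moments} contains the moment condition, and Section \ref{heavy} the heavy-traffic analysis. In both sections we analyse a rule and prove a lower bound for all schedules. Section \ref{polling} treats polling systems and parallel servers, and Section \ref{example} gives numerical values.

\section{The priority model}\label{model}

Customers arrive at an initially empty system according to a Poisson process with rate $\lambda$. Their service times are independent copies of $B>0$. We choose the unit of time such that $E[B]=1$, so the load is $\rho=\lambda$, and we assume $\rho<1$. The server has unit speed. A \emph{schedule} divides its capacity among the customers present, and a customer may leave once he has received his service time. Idling and preemption without loss of work are allowed. The sojourn time of customer $j$ is denoted by $T_j$.

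A schedule has \emph{$K$ levels} if the customers can be split into $K$ classes, called levels, such that nobody leaves before an earlier arrival of the same level. The levels and the service may be randomised, and may depend on the entire input, including the future. We define
\[
J_{K,p}=\inf\ \liminf_{t\to\infty}\frac1{\lambda t}E\Big[\sum_{j\text{ arrives in }(0,t]}T_j^p\Big],
\]
where the infimum is over all $K$-level schedules. Policies that move customers between lines, or that use processor sharing or last-come-first-served within a line, are in general not $K$-level schedules, and our lower bounds do not apply to them.

\subsection{Workload rules}

Our upper bounds use only the following simple schedules. The levels $1,\dots,K$ are served with preemptive resume priority, level $1$ being the highest, and FCFS within each level. Let $V_k$ be the total unfinished work of the levels $1,\dots,k$. The \emph{workload rule} with functions $\varphi_1,\dots,\varphi_{K-1}$ gives an arriving customer with service time $B$ the level
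\begin{equation}\label{rule}
L=\max\big(\{1\}\cup\{k\in\{2,\dots,K\}:\varphi_{k-1}(B)>V_k\}\big).
\end{equation}
Such a rule is work-conserving. The system therefore regenerates whenever it empties, and the cycles have finite mean length. From now on, $V_1,\dots,V_K$, $B$, $L$ and $T$ refer to a customer who arrives in steady state. By PASTA, $(V_1,\dots,V_K)$ has the time-stationary distribution, and it is independent of $B$. By the renewal reward theorem, $J_{K,p}\le E[T^p]$.

Let $\BP(v)$ be the length of an $M/G/1$ busy period that starts with work $v$ and is fed by all arrivals after our customer. He waits at most $\BP(V_L)$ for the start of his service, and $T\le\BP(V_L+B)$. We have $E[\BP(v)]=v/(1-\rho)$, and
\begin{equation}\label{bp}
E[\BP(v)^p]\le
\begin{cases}
(1-\rho)^{-p}v^p,& p\le1,\\
(1+v)^pE[\BP(1)^p],&p>1.
\end{cases}
\end{equation}
The first bound is Jensen's inequality. The second is Minkowski's inequality, because $\BP(v)$ is at most a sum of $\lceil v\rceil$ copies of $\BP(1)$. For $p>1$, the moment $E[\BP(1)^p]$ is finite if $E[B^p]<\infty$. Indeed, the first passage times of a random walk with positive drift have a finite $p$th moment if the negative parts of its steps do \cite[Chapter 3]{gut}.

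\subsection{Two standard inequalities}

The first is the comparison theorem for Markov processes, see, e.g., \cite{gz}. We write $E[X;A]$ for $E[X\ind_A]$.

\begin{lemma}\label{drift}
Consider a workload rule. Let $h$ be continuous and nondecreasing with $h(0)=0$, and let $u,w$ be finite nonnegative functions of the state. If in every state
\[
-h(V_k)+\lambda E[B\,h(V_k+B);L\le k\mid\text{state}]\le w-u,
\]
then $E[u]\le E[w]$ in steady state.
\end{lemma}
\begin{proof}
The process $V_k$ decreases at unit rate whenever it is positive. So the left-hand side bounds the drift of the nonnegative process $\int_0^{V_k}h(v)\dd v$, which starts at zero. Dynkin's formula, after localisation, gives $E\int_0^tu\le E\int_0^tw$. Divide by $t$ and let $t\to\infty$.
\end{proof}

Secondly, if $Y_1,\dots,Y_n$ are independent with values in $[0,1]$, and $M\ge1$, then
\begin{equation}\label{trunc}
E\Big[\min\Big\{M,\sum_iY_i\Big\}\Big]\ge M\Big(1-\prod_i\big(1-E[Y_i]/M\big)\Big)\ge\frac12\min\Big\{M,\sum_iE[Y_i]\Big\}.
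\end{equation}
By passing to the limit, the outer inequality also holds with a Poisson variable in place of $\sum_iY_i$.

\section{Moments of the sojourn time}\label{moments}

Fix $p>0$. We write \eqref{fintro} as
\[
f_0\equiv\infty,\qquad g_k(x)=E\big[\min\{x^p,f_k(B)\}\big],\qquad f_{k+1}(x)=x\,g_k(x),
\]
and we put
\[
F_{K,p}=E[B^p]+E[f_K(B)].
\]
Each $g_k$ is continuous and nondecreasing, with $g_k(0)=0$, and
\begin{equation}\label{doubling}
g_k(tx)\le t^pg_k(x),\qquad t\ge1.
\end{equation}
One may think of $f_k(x)$ as the cost that a customer with service time $x$ imposes on the others when there are $k$ levels. About $x$ customers arrive during his service. Each of them either waits for him, at a cost of about $x^p$, or uses the other $k-1$ levels, where he in turn imposes the cost $f_{k-1}(B)$.

\begin{theorem}\label{main}
Let $K\ge1$, $p>0$ and $0<\rho<1$. Then $J_{K,p}<\infty$ if and only if $F_{K,p}<\infty$. More precisely, there are positive constants $c$ and $C$, depending only on $K$, $p$ and $\rho$, with the following properties.
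\begin{enumerate}
\item[(a)] If $F_{K,p}<\infty$, then the workload rule with $\varphi_k=f_k^{1/p}$ has $E[T^p]<\infty$. For $p\le1$ it has $E[T^p]\le CF_{K,p}$.
\item[(b)] $J_{K,p}\ge cF_{K,p}$.
\end{enumerate}
\end{theorem}

The two parts are proved in the next two subsections.

\begin{remark}\label{invariance}
By induction on $k$, finiteness of $F_{K,p}$ is preserved if $B$ is multiplied by a constant. It is also preserved if the distribution of $B$ is replaced by one that has a bounded density with respect to it.
\end{remark}

\begin{remark}
If levels are chosen from the service time alone, then each level has Poisson input. Theorem \ref{main} with $K=1$, applied to each level, shows that a finite $p$th moment then requires $E[B^{p+1}]<\infty$.
\end{remark}

\subsection{The upper bound}\label{upper}

Choose $\delta>0$ such that $\rho(1+\delta)^p<1$. Distinguishing between $b\le\delta v$ and $b>\delta v$, we get from \eqref{doubling}
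\[
b\,g_{k-1}(v+b)\le(1+\delta)^p\,b\,g_{k-1}(v)+(1+1/\delta)^pf_k(b).
\]
We apply Lemma \ref{drift} with $h=g_{k-1}$. The function $E[f_k(B);L\le k\mid\text{state}]$ is finite: for $k=K$ by assumption, and for $k<K$ because $L\le k$ implies $f_k(B)\le V_{k+1}^p$. Thus, for a constant $C_0=C_0(p,\rho)\ge1$,
\begin{equation}\label{step1}
E[g_{k-1}(V_k)]\le C_0A_k,\qquad\text{where } A_k=E[f_k(B);L\le k].
\end{equation}
By \eqref{rule}, we have $f_{k-1}(B)>V_k^p$ if $L=k$, and $f_{k-1}(B)\le V_k^p$ if $L<k$. Since $B$ is independent of $V_k$, it follows that, with $A_0=0$,
\begin{equation}\label{step2}
E[g_{k-1}(V_k)]=E\big[\min\{V_k^p,f_{k-1}(B)\}\big]\ge E[V_k^p;L=k]+A_{k-1}.
\end{equation}
Equations \eqref{step1} and \eqref{step2} give $E[V_L^p;L\le k]\le C_0^kA_k$ by induction. In particular,
\[
E[V_L^p]\le C_0^KE[f_K(B)].
\]
Part (a) now follows from $T\le\BP(V_L+B)$ and \eqref{bp}.

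\subsection{The lower bound}\label{lower}

A schedule may know the future, so we bound its cost by random variables that depend on the input only. A \emph{partial $k$-level schedule} for a finite set of customers discards some of them and serves the others by a $k$-level schedule. A discarded customer receives no service and has $T_j=\infty$. For $k=0$ everybody is discarded. For an interval $I$ of length $t$, let
\[
X_k(I)=\inf\sum_{j\text{ arrives in }I}\min\{1,(T_j/t)^p\},
\]
where the infimum is over the partial $k$-level schedules for the arrivals in $I$. (The feasible departure times are described by finitely many linear inequalities, so $X_k(I)$ is measurable.) We write $X_k(t)$ for $X_k((0,t])$.

The restriction of a partial $k$-level schedule to a subset of the customers is again such a schedule. Cutting the time axis into intervals of length $t$ therefore gives
\begin{equation}\label{JX}
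J_{K,p}\ge\lambda^{-1}t^{p-1}E[X_K(t)],\qquad t>0.
\end{equation}

The next lemma is the only place where the order within a level is used. It rests on the familiar fact that a customer and someone who overtakes him need different lines, cf.\ Tarjan \cite{tarjan}.

\begin{lemma}\label{block}
Consider a partial $k$-level schedule for a set of customers that contains all arrivals in $I=(v,v+s]$. Suppose that some customer who is not discarded arrives at or before $v$, and leaves at or after $v+2s$. Then
\[
\sum_{j\text{ arrives in }I}\min\{T_j,s\}^p\ge s^pX_{k-1}(I).
\]
\end{lemma}
\begin{proof}
The arrivals in $I$ with $T_j<s$ overtake that customer, so they use at most $k-1$ levels. Discarding the other arrivals in $I$ does not change the sum.
\end{proof}

\begin{lemma}\label{window}
There are constants $\delta_k\in(0,1]$, depending only on $k$, $p$ and $\lambda$, such that for all $t>0$ and $M\ge1$,
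\[
E[\min\{M,X_k(t)\}]\ge\delta_k\min\{M,t^{1-p}g_k(t)\}.
\]
\end{lemma}
\begin{proof}
The variable $X_0(t)$ is Poisson with mean $\lambda t$, and $g_0(t)=t^p$. So the case $k=0$ follows from \eqref{trunc}. Assume the statement for $k-1$, and fix $t$ and $M$.

We select a sequence of customers, called leaders. The first arrival is a leader. A leader who arrives at time $v$ with service time $x$ has the window $I=(v,v+s]$, where $s=\min\{x,t\}/2$. The next leader is the first arrival after this window. With each leader we associate
\[
Y=\min\big\{1,(s/t)^p\big(1+X_{k-1}(I)\big)\big\}.
\]
By the strong Markov property, the pairs $(s_i,Y_i)$ of the successive leaders are identically distributed, and each is independent of the leader's arrival time and of the earlier pairs.

If $v\le t/2$, then the leader and the arrivals in his window contribute at least $Y$ to the sum that defines $X_k(t)$, under any partial $k$-level schedule. Indeed, a discarded leader contributes $1$. A leader who is served stays for at least $x\ge2s$, so he contributes at least $(s/t)^p$, and Lemma \ref{block} applies to his window.

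If $x>t$, then $Y\ge2^{-p}$. If $x\le t$, then the induction hypothesis with truncation level $(t/s)^p$, followed by \eqref{doubling}, gives
\[
E[Y\mid x]\ge\delta_{k-1}\min\{1,f_k(x/2)/t^p\}\ge2^{-p-1}\delta_{k-1}\min\{1,f_k(x)/t^p\}.
\]
Hence
\begin{equation}\label{EY}
E[Y]\ge2^{-p-1}\delta_{k-1}\,t^{-p}g_k(t).
\end{equation}

Call leader $i$ \emph{active} if he arrives by time $t/2$ and $Y_1+\dots+Y_{i-1}<M$. Let $\nu$ be the mean number of active leaders, and let $\Sigma$ be the sum of their $Y_i$. Then $\Sigma\le X_k(t)$ and $\Sigma\le M+1\le2M$. Wald's identity gives
\begin{equation}\label{wald}
E[\min\{M,X_k(t)\}]\ge\tfrac12E[\Sigma]=\tfrac12\nu E[Y].
\end{equation}
If $P(\Sigma\ge M)\ge1/2$, then the left-hand side is at least $M/2$, and we are done.

Otherwise, let $R$ be the amount of time in $(0,t/2]$ during which an arrival would be an active leader. Arrivals are Poisson, so $\nu=\lambda E[R]$. On the event $\{\Sigma<M\}$, every point of $(0,t/2]$ is either counted in $R$ or lies in the window of an active leader. Taking expectations, and using $E[s_i]\le1/2$, we obtain
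\[
t/4\le\nu(1/\lambda+1/2).
\]
Together with \eqref{EY} and \eqref{wald}, this completes the induction.
\end{proof}

Let $M\to\infty$ in Lemma \ref{window}. Then \eqref{JX} gives $J_{K,p}\ge\delta_Kg_K(t)/\lambda$, and $g_K(t)\uparrow E[f_K(B)]$ as $t\to\infty$. Since also $J_{K,p}\ge E[B^p]$, part (b) follows. This completes the proof of Theorem \ref{main}.

\subsection{Power tails}

Define
\[
\alpha_K=\frac1{\cos^2\big(\pi/(2K+2)\big)}\quad(K\ge1),\qquad
\alpha_K^*=\frac1{2\cos\big(\pi/(2K+1)\big)-1}\quad(K\ge2).
\]

\begin{corollary}\label{power}
Suppose that $P(B>x)=x^{-\alpha+o(1)}$ as $x\to\infty$, with $\alpha>1$. For $0<p<\alpha$ let
\begin{equation}\label{bk}
b_1=1+p,\qquad b_{k+1}=1+p(1-\alpha/b_k)^+.
\end{equation}
Then $J_{K,p}$ is finite if $b_K<\alpha$, and infinite if $b_K>\alpha$. In particular:
\begin{enumerate}
\item[(a)] $J_{K,1}$ is finite if $\alpha>\alpha_K$, and infinite if $\alpha<\alpha_K$.
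\item[(b)] Let $K\ge2$. If $\alpha>\alpha_K^*$, then $J_{K,p}<\infty$ for every $p<\alpha$. If $\alpha<\alpha_K^*$, then $J_{K,p}=\infty$ for some $p<\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $f_k(x)=x^{b_k+o(1)}$, then $P(f_k(B)>y)=y^{-\alpha/b_k+o(1)}$. Integration over $0<y<x^p$ gives $g_k(x)$, and shows that $f_{k+1}(x)=x^{b_{k+1}+o(1)}$. The first statement now follows from Theorem \ref{main}.

Let $D_0=1$, $D_1=1+p-\alpha$ and
\[
D_{k+1}=(1+p)D_k-p\alpha D_{k-1}.
\]
Up to and including the first index $k$ with $b_k\le\alpha$, we have $D_k=b_1\cdots b_{k-1}(b_k-\alpha)$. After that index, $b_k=1$. Hence $b_K>\alpha$ if $D_1,\dots,D_K$ are all positive, and $b_K<\alpha$ if one of them is negative.

For $p=1$, the solution is $D_k=\alpha^{(k+1)/2}\cos((k+1)\theta)$, where $\cos\theta=\alpha^{-1/2}$ and $0<\theta<\pi/2$. Comparing $(K+1)\theta$ with $\pi/2$ gives (a).

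For $p=\alpha$, the solution is $D_k=\alpha^k\cos((k+\frac12)\phi)/\cos(\phi/2)$, where $\cos\phi=(1+\alpha)/(2\alpha)$ and $0<\phi<\pi/3$. Strict signs persist for $p$ slightly below $\alpha$, and finiteness of $J_{K,p}$ implies finiteness for all smaller $p$. Comparing $(2K+1)\phi$ with $\pi$ gives (b).
\end{proof}

Part (b) tells when $K$ levels can give the sojourn time the same moment index as the service time itself. The rule may depend on $p$. For two levels the threshold $\alpha_2^*$ is the golden ratio, and in general the supremum of the attainable moments is $\min\{\alpha,\ \alpha-1+\sqrt{\alpha(\alpha-1)}\}$.

The threshold for the mean is reached by a rule that uses neither the load nor the distribution of $B$.

\begin{corollary}\label{universal}
Let $\theta=\pi/(2K+2)$ and $b_k=1+\tan\theta\cot(k\theta)$. The workload rule with $\varphi_k(x)=x^{b_k}$ has $E[T]<\infty$ whenever $\rho<1$ and $E[B^{\alpha_K}]<\infty$.
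\end{corollary}
\begin{proof}
The $b_k$ decrease from $b_1=2$ to $b_K=\alpha_K$, and $b_{k+1}=2-\alpha_K/b_k$. Repeat Subsection \ref{upper} for $p=1$, with $x^{b_k}$ in place of $f_k(x)$ and with $g_k(x)=E[\min\{x,B^{b_k}\}]$ for $k\ge1$. That argument needs the relation $f_{k+1}(x)=xg_k(x)$ only as an inequality $xg_k(x)\le Cf_{k+1}(x)$. This inequality holds because $\min\{x,B^{b_k}\}\le x^{1-\alpha_K/b_k}B^{\alpha_K}$.
\end{proof}

For $K=2$ this is the square root rule from Section \ref{intro}.

\section{Heavy traffic}\label{heavy}

In this section $p=1$ and $K\ge2$. The distribution of $B$ is fixed, and $\eps=1-\rho\downarrow0$. We assume that, for some positive $c_1$ and $c_2$,
\begin{equation}\label{tail}
c_1x^{-\alpha}\le P(B>x)\le c_2x^{-\alpha}\quad(x\ge1),\qquad\text{where }\alpha_K<\alpha<2.
\end{equation}
Put
\[
a=\alpha-1,\qquad\theta=\arctan\sqrt a,\qquad\kappa_j=\alpha^{j/2}\cos(j\theta).
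\]
Then $\kappa_0=\kappa_1=1$ and $\kappa_{j+2}=2\kappa_{j+1}-\alpha\kappa_j$. The assumption $\alpha>\alpha_K$ means that $(K+1)\theta>\pi/2$.

\begin{theorem}\label{ht}
Assume \eqref{tail}, and let
\[
\eta=\max\Big\{\frac{\kappa_j}{a(K+1-j)}:\ j=1,2,\dots,\ j\theta<\pi/2\Big\}.
\]
For every $\delta>0$ there are positive constants $c$ and $C$ such that, for all sufficiently small $\eps$,
\[
c\,\eps^{-\eta}\le J_{K,1}\le C\eps^{-\eta-\delta}.
\]
The upper bound is achieved by a workload rule. If $\alpha>1+1/K$, then $\eta=1/(K(\alpha-1))$ and one may take $\delta=0$.
\end{theorem}

In the proof, $c$ and $C$ denote positive constants that do not depend on $\eps$, and $\Lambda=\eps^{-1/a}$ is the typical size of the total workload. Both bounds use the following sequences. For $m\in\{1,\dots,K\}$ let
\[
n_k=\begin{cases}1/m,&0\le k\le m,\\ \kappa_{k-m}/m,&k\ge m,\end{cases}
\qquad w_0=0,\qquad w_{k+1}=w_k+n_k.
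\]
Then $w_m=1$, and the recursion for $\kappa_j$ gives
\begin{equation}\label{nk}
n_{k+1}=n_k-a(w_k-1),\qquad k\ge m.
\end{equation}
We call $m$ \emph{admissible} if $n_0,\dots,n_{K+1}$ are all positive. With $j=K+1-m$, this is equivalent to $j\theta<\pi/2$. Thus $a\eta$ is the maximum of $n_{K+1}$ over the admissible $m$.

\subsection{The lower bound}

In heavy traffic, the work of a large customer stays in the system for much longer than his service time. We show that during this period either a level is blocked, or the work is held by many small customers.

Fix an admissible $m$, and put
\[
N_k=\Lambda^{n_k},\qquad z_k=\Lambda^{w_k},\qquad e_k=\max\{\eps,z_k^{-a}\},\qquad t_k=z_{k+1}/e_k.
\]
The $w_k$ increase, so $n_{k+1}=n_k-a(w_k-1)^+$ for $0\le k\le K$. In other words,
\begin{equation}\label{scales}
z_{k+1}=N_kz_k,\qquad N_{k+1}=\pi_kN_k,\qquad\text{where }\pi_k=z_k^{-a}/e_k\le1.
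\end{equation}

\begin{lemma}\label{episode}
For $0\le k\le K$ there is a constant $d_k>0$ such that, for all sufficiently small $\eps$,
\[
E[\min\{N_{k+1},X_k(t_k)\}]\ge d_kN_{k+1}.
\]
\end{lemma}
\begin{proof}
Since $t_0=N_1$, the case $k=0$ follows from \eqref{trunc}. Assume the statement for $k-1$. Put $s=t_{k-1}=z_k/e_{k-1}$ and $u=z_k/e_k$. Then $s\le u$ and $t_k=N_ku$.

Let $A_z(I)$ be the work brought in during $I$ by customers with service time at most $z$. Let $\Delta_z(I)$ be the supremum of $|I'|-A_z(I')$ over the subintervals $I'$ of $I$. Doob's inequality gives
\[
E[\Delta_z(I)]\le|I|\big(\eps+\lambda E[B;B>z]\big)+4\big(\lambda|I|\,E[B^2;B\le z]\big)^{1/2}.
\]
By \eqref{tail}, $E[B;B>z]\le Cz^{-a}$ and $E[B^2;B\le z]\le Cz^{1-a}$. Hence there is a constant $C_1$ such that
\begin{equation}\label{deficit}
E\big[\Delta_{z_{k-1}}((0,3s])\big]\le C_1z_k,\qquad E\big[\Delta_{z_k}((0,4u])\big]\le C_1z_k.
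\end{equation}
Let $H=\max\{1,4C_1/d_{k-1}\}$.

We call $(0,4u]$ an episode. In $(u,4u]$ we place $\lfloor u/s\rfloor$ disjoint blocks of length $3s$. For a block $(v,v+3s]$ define
\[
Y=\min\{N_k,X_{k-1}((v,v+s])\}\ \ind\{\Delta_{z_{k-1}}((v,v+3s])\le Hz_k\}.
\]
Let $\bar Y$ be the average of these variables over the blocks. Let $G$ be the event that a customer with service time above $3Hz_k$ arrives in $(0,u]$, and put
\[
U=\bar Y\ \ind\{\Delta_{z_k}((0,4u])\le Hz_k\}\ \ind_G .
\]
We claim that every partial $k$-level schedule for the arrivals in the episode satisfies
\begin{equation}\label{episodecost}
\sum_j\min\{T_j,t_k\}\ge uU/2.
\end{equation}
A single discarded customer contributes $t_k=N_ku\ge uU$. So assume that nobody is discarded, and that $U>0$. The unfinished work is then at least $2Hz_k$ throughout $[u,4u]$. Consider a block $(v,v+3s]$ with $Y>0$. There are two cases.
\begin{enumerate}
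\item Some customer who arrived by time $v$ leaves at or after $v+2s$. By Lemma \ref{block}, the arrivals in the block contribute at least $sY$.
\item All customers who arrived by time $v$ leave before $v+2s$. The server then spends at least $2Hz_k$ of the interval $(v,v+2s]$ on them. At any time $y\in[v+2s,v+3s]$, the arrivals in the block with service time at most $z_{k-1}$ therefore have unfinished work at least
\[
A_{z_{k-1}}((v,y])-(y-v-2Hz_k)\ge Hz_k.
\]
So at least $z_k/z_{k-1}=N_{k-1}\ge N_k$ of them are present at time $y$. Integration over $y$ shows that they contribute at least $sN_k\ge sY$.
\end{enumerate}
Summing over the blocks, and using $s\lfloor u/s\rfloor\ge u/2$, proves \eqref{episodecost}.

By the induction hypothesis, \eqref{deficit} and Markov's inequality, the product of the first two factors of $U$ has mean at least $(d_{k-1}-2C_1/H)N_k\ge d_{k-1}N_k/2$. This product depends only on the arrivals after time $u$ and on the customers with service time at most $z_k$. So it is independent of $G$. Since $uz_k^{-\alpha}=\pi_k\le1$, we have $P(G)\ge c\pi_k$. By \eqref{scales}, it follows that $E[U]\ge cN_{k+1}$.

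The interval $(0,t_k]$ contains $\lfloor N_k/4\rfloor$ disjoint translates of the episode, with independent copies $U_i$ of $U$. By \eqref{episodecost},
\[
X_k(t_k)\ge\sum_{i=1}^{\lfloor N_k/4\rfloor}\frac{U_i}{2N_k}.
\]
The terms lie in $[0,1]$. Since $N_k\to\infty$, their means add up to at least $cN_{k+1}$ for small $\eps$. Now apply \eqref{trunc} with $M=N_{k+1}\ge1$.
\end{proof}

Lemma \ref{episode} and \eqref{JX} give $J_{K,1}\ge cN_{K+1}=c\,\eps^{-n_{K+1}/a}$. Choosing the best admissible $m$ proves the lower bound in Theorem \ref{ht}.

\subsection{The upper bound}

For a parameter $\xi\in[0,K-1]$ and $k=1,\dots,K-1$, define
\[
\tau_k=\min\{1,(k-\xi)^+\},\qquad s_1=1,\qquad s_{k+1}=\frac{(s_k-a\tau_k)^+}{1+s_k}.
\]
For $\xi=K-1$, all $\tau_k$ vanish and $s_K=1/K$. For $\xi=0$, the numbers $1+s_k$ are the $b_k$ of \eqref{bk}, so $s_K<a$ by the proof of Corollary \ref{power}. We choose $\xi$ as follows.
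\begin{itemize}
\item If $a>1/K$, take $\xi=K-1$.
\item If $a\le1/K$, take a sufficiently small $\delta'\in(0,a/K)$, and use continuity to choose $\xi$ such that $s_K=a-\delta'$.
\end{itemize}
In both cases $0<s_K<a$. Hence all numbers $r_k=s_k-a\tau_k$ are positive, and the $s_k$ decrease.

Let $\gamma_1=1$ and $\gamma_{k+1}=\eps^{-\tau_k}\gamma_k^{1-s_{k+1}}$. Both $\tau_k$ and $1-s_{k+1}$ are nondecreasing in $k$, so by induction $1=\gamma_1\le\dots\le\gamma_K$. We use the workload rule with
\[
\varphi_k(x)=\gamma_kx^{1+s_k}\,\ind\{x>1\}.
\]
Let $\zeta_k(y)=\max\{1,(y/\gamma_k)^{1/(1+s_k)}\}$ and $Z_k=\zeta_k(V_{k+1})$. Then $L\le k$ implies $B\le Z_k$, and $L=k+1$ implies $B>Z_k$. Finally, let $Q_k$ be the steady-state number of level $k$ customers, and put
\[
\Psi_k=\gamma_kE[V_k^{s_k}],\qquad\Phi_k=\gamma_k\eps^{-\tau_k}E[Z_k^{r_k}].
\]
The definitions of $s_{k+1}$ and $\gamma_{k+1}$ give
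\begin{equation}\label{PhiPsi}
1\le\Phi_k\le\gamma_k\eps^{-\tau_k}+\Psi_{k+1}.
\end{equation}

\begin{lemma}\label{levels}
For $1\le k<K$ and $\eps\le1/2$, we have $\Psi_k\le C\Phi_k$ and $E[Q_{k+1}]\le C\Phi_k$.
\end{lemma}
\begin{proof}
We drop the index $k$ from $r_k$, $s_k$, $\tau_k$, $\gamma_k$, $\zeta_k$ and $Z_k$. Let $q=r+a$ and $e(z)=\eps+\lambda E[B;B>z]$. By \eqref{tail}, $e(z)\ge c\max\{\eps,z^{-a}\}$ for $z\ge1$.

We apply Lemma \ref{drift} with $h(v)=v^q$. In a state with $V_k=v$ and $Z=z$, the left-hand side of its condition is at most $-e(z)v^q+R$, where
\[
R=\lambda E\big[B\big((v+B)^q-v^q\big);B\le z\big].
\]
For $v\ge z$ we have $R\le Cv^{q-1}z^{1-a}$. So there is a constant $C_2$ such that $R\le e(z)v^q/2$ for $v\ge C_2z$. For $v<C_2z$ we use $q+1>\alpha$ to obtain
\[
R\le C\big(v^{q-1}E[B^2;B\le v]+E[B^{q+1};B\le z]\big)\le C(v^r+z^r)\le Cz^r.
\]
Hence
\[
E[e(Z)V_k^q]\le CE[Z^r].
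\]
Moreover, $v^r\le z^r+z^{-a}v^q$ for all $v\ge0$, and therefore
\[
\eps^\tau v^s=(\eps v^q)^\tau(v^r)^{1-\tau}\le\eps v^q+v^r\le Ce(z)v^q+z^r.
\]
The last two displays prove that $\Psi_k\le C\Phi_k$.

At most one of the level $k+1$ customers present has started service. We split the others into two groups, according to the value of $Z$ at their arrival.

The first group found $Z\ge\Lambda$. On this event, $V_{k+1}=\gamma Z^{1+s}$ and $Z^{-a}\le\eps$. Given the state and his service time, such a customer waits on average at most $V_{k+1}/\eps$. By Little's law, the mean size of the group is at most
\[
C\eps^{-1}E[V_{k+1}Z^{-\alpha};Z\ge\Lambda]=C\gamma\eps^{-1}E[Z^{r-a(1-\tau)};Z\ge\Lambda]\le C\Phi_k.
\]

Now take a customer of the second group, and let $y$ be the level $k+1$ work that is currently ahead of him. He found $V_{k+1}\ge y$ on arrival, so his service time exceeds $\zeta(y)$, and $\zeta(y)<\Lambda$. Also, $\zeta(y)$ is at most the current value of $Z$. For $z=1,2,4,\dots$, consider the customers of this group with $\zeta(y)\in[z,2z)$. Their values of $y$ lie below $\gamma(2z)^{1+s}$ and are more than $z$ apart, so there are at most $5\gamma z^s$ of them. Summing over $z\le\min\{\Lambda,Z\}$, we find that the size of the second group is at most
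\[
C\gamma\min\{\Lambda,Z\}^s\le C\gamma\Lambda^{a\tau}Z^r=C\gamma\eps^{-\tau}Z^r.
\]
Its mean is therefore at most $C\Phi_k$.
\end{proof}

The total workload $V_K$ is that of the $M/G/1$ queue. By the Pollaczek--Khinchine formula it is a geometric sum of residual service times $B_{\textit{res}}$, with on average $\rho/\eps$ terms. Since $P(B_{\textit{res}}>x)\le Cx^{-a}$ and $a<1$,
\[
P(V_K>v)\le E[\min\{1,V_K/v\}]\le\eps^{-1}E[\min\{1,B_{\textit{res}}/v\}]\le C(v/\Lambda)^{-a}.
\]
As $s_K<a$, this gives $\Psi_K\le C\gamma_K\Lambda^{s_K}$. A level $1$ customer waits exactly $V_1$, so $E[Q_1]\le1+\Psi_1$. Little's law, Lemma \ref{levels} and \eqref{PhiPsi} now yield
\begin{equation}\label{total}
E[T]\le C\Big(\max_{k<K}\gamma_k\eps^{-\tau_k}+\gamma_K\Lambda^{s_K}\Big).
\end{equation}

If $a>1/K$, then all $\gamma_k$ equal $1$ and \eqref{total} gives $E[T]\le C\eps^{-1/(Ka)}$. The term $j=1$ in the definition of $\eta$ equals $1/(Ka)$. Together with the lower bound, this proves the last statement of Theorem \ref{ht}.

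If $a\le1/K$, then \eqref{total} gives $E[T]\le C\gamma_K\Lambda^a$, and it remains to identify $\gamma_K$. Write $\gamma_k=\Lambda^{\ell_k}$, so that $\ell_k\ge0$ and $\ell_{k+1}=a\tau_k+(1-s_{k+1})\ell_k$. Consider the sequences $n_k$ and $w_k$ for $m=\lfloor\xi\rfloor+1$. We have $\tau_k=0$ for $k<m$, $\tau_k=1$ for $k>m$, and $w_m=1$. Hence $n_{k+1}=n_k-a\tau_k(w_k-1)$ for $1\le k<K$. We claim that
\begin{equation}\label{tangent}
n_k=\ell_k+s_kw_k,\qquad k=1,\dots,K.
\end{equation}
For $k=1$ both sides equal $1/m$. If \eqref{tangent} holds for $k$, then $w_{k+1}=\ell_k+(1+s_k)w_k$, and so
\[
\ell_{k+1}+s_{k+1}w_{k+1}=a\tau_k+\ell_k+(s_k-a\tau_k)w_k=n_{k+1}.
\]
Equation \eqref{tangent} shows inductively that $w_k$ and $n_k$ are positive for $1\le k\le K$. So the $w_k$ increase, $n_k\le1/m$, and $w_K\le K$. By \eqref{nk} and \eqref{tangent},
\[
n_{K+1}=\ell_K+a-\delta'w_K\ge\ell_K+a-K\delta'>0.
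\]
Thus $m$ is admissible, and $\ell_K+a\le a\eta+K\delta'$. We conclude that $E[T]\le C\eps^{-\eta-K\delta'/a}$. Taking $\delta'\le a\delta/K$ completes the proof of Theorem \ref{ht}.

\begin{remark}
For Pareto service times with $\alpha<2$, the mean sojourn time under SRPT grows only like $\log(1/\eps)$, see \cite{lwz}. Since $\eta>0$, every fixed number of levels loses a power of $1/\eps$. We have not determined whether the factor $\eps^{-\delta}$ can be removed when $\alpha\le1+1/K$.
\end{remark}

\section{Polling systems and parallel servers}\label{polling}

\subsection{Polling systems}

As in \cite{bab}, let one server visit $N$ queues in cyclic order. Queue $i$ has $K_i$ levels and independent Poisson input with service times $B_i$ and load $\rho_i$, where $\sum_i\rho_i<1$. The total switch-over times of successive cycles are independent copies of a variable $S$, independent of the input. We allow the server to idle, to preempt, and to end a visit at any moment, also during a service. Let $F^{(i)}_{K,p}$ be the quantity $F_{K,p}$ computed from $B_i$.

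\begin{theorem}\label{pollingthm}
Suppose that $E[S^{p+1}]<\infty$. If $F^{(i)}_{K_i,p}=\infty$, then the $p$th moment of the sojourn time at queue $i$ is infinite under every policy with $K_i$ levels at that queue. Conversely, there is one non-anticipating policy, with $K_i$ levels at queue $i$, under which this moment is finite at every queue with $F^{(i)}_{K_i,p}<\infty$.
\end{theorem}
\begin{proof}
Seen from queue $i$, any policy is a $K_i$-level schedule with idling. So the first statement follows from Theorem \ref{main} and Remark \ref{invariance}.

For the converse we replay a simulated schedule in frames, a device known from switch scheduling \cite{td}. Choose speeds $\mu_i>\rho_i$ with $\mu=\sum_i\mu_i<1$, and a frame length $\ell$ with $\mu\ell+E[S]<\ell$. For each $i$, simulate a server of speed $\mu_i$ that serves the input of queue $i$ by the rule of Theorem \ref{main}. Cycle $n$ of the real server starts as soon as cycle $n-1$ is complete and time $n\ell$ has been reached. Its visit to queue $i$ lasts $\mu_i\ell$. During this visit the server repeats, at unit speed, what simulated server $i$ did in $((n-1)\ell,n\ell]$.

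Customers leave each queue in the same order as in the simulation, so $K_i$ levels suffice. The cycles form a stable $D/G/1$ queue with interarrival times $\ell$ and service times $\mu\ell+S$, independent of the customers. Its sojourn times $R_n$ are stochastically bounded by the stationary one, which has a finite $p$th moment because $E[S^{p+1}]<\infty$ \cite[Theorem X.2.1]{asmussen}. A customer whose simulated departure falls in frame $n$ really leaves at most $\ell+R_n$ later. The result now follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
The freedom to interrupt visits matters. Under gated or exhaustive service, a service time $x$ is contained in a single visit, and this visit delays of the order of $x$ customers at the other queues by a time of order $x$. Priorities within the queues cannot prevent this.
\end{remark}

\subsection{Parallel servers}

Now let each customer be sent, on arrival, to one of $n$ FCFS servers of unit speed. The offered load $\rho=\lambda$ may exceed one.

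\begin{theorem}\label{parallel}
Suppose that $\rho<n$ is not an integer, and let $K=n-\lfloor\rho\rfloor$. If $F_{K,p}<\infty$, then there is a non-anticipating dispatching policy, using the service times, under which the sojourn time has a finite $p$th moment. If $F_{K,p}=\infty$, then no dispatching policy achieves this, even with knowledge of the future.
\end{theorem}
\begin{proof}
Let $m=\lfloor\rho\rfloor$, and suppose that $F_{K,p}<\infty$. If $m=0$, use \eqref{rule} with $\varphi_k=f_k^{1/p}$, where $V_k$ is now the work at server $k$. The total work is at most that of the single-server queue, so the system regenerates. Lemma \ref{drift} and Subsection \ref{upper} apply without change, and $T=V_L+B$.

If $m\ge1$, choose $x_0$ with $\lambda E[B;B\le x_0]>m$. By independent thinning, give each of $m$ servers a stream of customers with $B\le x_0$ whose load lies strictly between $(\rho-1)/m$ and $1$. These customers have finite sojourn time moments of all orders. The remaining Poisson stream has load below one, and by Remark \ref{invariance} it satisfies the moment condition. Serve it on the other $K$ servers as before.

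For the converse, define $X_k$ as in Subsection \ref{lower}, but with partial schedules on $m+k$ FCFS servers. Equation \eqref{JX}, Lemma \ref{block} and the induction step of Lemma \ref{window} remain valid. Only the case $k=0$ with $m\ge1$ needs a new argument, and its constants may depend on the distribution of $B$. Choose $\sigma>0$ with $\lambda E[B;B\le x_0]>m+2\sigma$. There is a $t_0$ such that for $t\ge t_0$, with probability at least $1/2$, the customers with $B\le x_0$ bring more than $(m+2\sigma)t$ work in $(0,t]$. By time $t+\sigma t/m$, the $m$ servers have done at most $(m+\sigma)t$ work. On this event at least $\sigma t/x_0$ customers have $T_j\ge\sigma t/m$, so $X_0(t)\ge ct$. For $t<t_0$, a customer with $B\ge1$ arrives in $(0,t]$ with probability at least $ct$, and he contributes at least $\min\{1,t_0^{-p}\}$. In both cases $E[\min\{M,X_0(t)\}]\ge c\min\{M,t\}$, as required.
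\end{proof}

\section{Numerical example}\label{example}

Consider Pareto service times with index $\alpha$. Table \ref{tab} lists the thresholds of Corollary \ref{power}. For comparison it also gives the threshold for levels that depend on the service time alone, and that of the central FCFS queue with $K=n-\lfloor\rho\rfloor$ from \cite{swv,fk}.

\begin{table}[h!]
\begin{center}
\begin{tabular}{l|cccccc}
$K$&1&2&3&4&5&8\\\hline
Finite mean, fixed size thresholds&2&2&2&2&2&2\\
Finite mean, multi-server FCFS&2&1.500&1.333&1.250&1.200&1.125\\
Finite mean, optimal ($\alpha_K$)&2&1.333&1.172&1.106&1.072&1.031\\
Any moment below $\alpha$, optimal ($\alpha_K^*$)&--&1.618&1.247&1.137&1.088&1.035
\end{tabular}
\end{center}
\caption{Critical values of the tail index $\alpha$.\label{tab}}
\end{table}

Take $\alpha=1.1$. Four levels, which were ample in the exponential example of \cite{bab}, give an infinite mean sojourn time at every load, however they are used. With five levels the mean can be made finite, and so can any moment of order below $1.1$.

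Now take $\alpha=1.25$. Two levels give an infinite mean. For three levels, the candidates $j=1,2,3$ in Theorem \ref{ht} have the values $4/3$, $3/2$ and $1$, so the optimal mean is $(1-\rho)^{-3/2+o(1)}$. For $K\ge4$ it is $(1-\rho)^{-4/K+o(1)}$. From the third level on, every additional level therefore improves the order of magnitude of the mean sojourn time.

\end{document}
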